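\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sV}{\sigma_{\mathrm V}}
\newcommand{\sP}{\sigma_{\mathrm P}}

\title{Delegated Classification from Pilot Data:\\
Sharp Budget Bounds and Sealed Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client who outsources the training of a classifier can pay for performance,
but to do so she must estimate what performance is attainable.
We determine how much learning a budget can buy when a power-law learning curve
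is extrapolated from $k$ pilot observations and the classifier is scored on $m$
validation samples. The budget needed to implement training on $n$ samples is
asymptotically $n\Psi(\eta)$, where $\Psi$ is an explicit universal function and
$\eta$ is a noise-to-signal ratio in which the validation variance and the
Cram\'er--Rao variance of the pilot add up. The lower bound allows menus,
randomization and interaction. It is attained by a threshold contract whose
threshold stays \emph{sealed} until the classifier is delivered. Announcing the
fitted contract, as in existing work, is provably costly. With precise validation,
announced thresholds have an error floor of order $\sqrt{(\log k)/k}$ at every
polynomial budget, and at large budgets the best announced contract of any shape
needs more money by an exact factor between $\sqrt e$ and $2$.
\end{abstract}

\section{Introduction}

Organizations that need a predictive model often hire someone else to train it.
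Think of a manufacturer ordering a classifier that detects defective parts.
The provider decides privately how many images to label, and the manufacturer
sees only how the result scores on her validation set. Since labels are costly,
she must tie payment to this score. But is $91\%$ a good score? That depends on
whether the task permits $92\%$ or $99\%$, which an experienced provider may know
much better than she does.

\citet{saig2023} formalized this interaction as \emph{delegated classification}.
For a principal who knows the learning curve, they connected budget-optimal
contracts to the Neyman--Pearson lemma, and gave conditions under which it is
optimal to pay the whole budget above an accuracy threshold. For a principal who
does not know the curve, they proposed to fit a power law to a small pilot dataset
and to offer the contract designed for the fit. In their experiments this often
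works, but a slight over-estimate makes the agent give up. They gave no guarantee
for this setting, and asked whether simple contracts are robust to partial
knowledge.

In this paper we determine how far the pilot-based approach can be improved.
Let the learning curve be $a-bn^{-\gamma}$, with unknown parameters, and let each
training sample cost one unit. Our main result is that the budget required to
implement $n$ samples is asymptotically
\[
 n\,\Psi\!\left(\frac{\sigma n^{\gamma}}{b\gamma}\right),
 \qquad \sigma^2=\frac{a(1-a)}{m}+\frac{w}{k},
\]
where $w/k$ is the Cram\'er--Rao bound for estimating the asymptote $a$ from the
pilot. The function $\Psi$ starts at $1$, and equals $\sqrt{2\pi}\,\eta$ once its
argument $\eta$ exceeds $\sqrt{2/\pi}$. The result holds for all relative growth
rates of $m$, $k$ and the budget. It continues to hold if the principal may
question the agent, who knows the curve exactly.

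The bound is attained by a threshold contract, with one change in the order of
play. The principal commits to a rule for computing the threshold from the pilot,
and reveals its value only after delivery. The agent then treats estimation error
as he treats validation noise: he averages over it, and has no occasion to give up.

We then show that this change is necessary. Announced thresholds can lose a
polynomial factor in the effective number of samples. Announced contracts of
other shapes do much better, but still lose a constant factor in budget, which we
compute exactly; for $\gamma=1/2$ it is $16/9$. In this model, therefore, the
answer to the robustness question depends on timing. Thresholds are fragile when
announced and asymptotically optimal when sealed.

\subsection{Related work}

Later work on the framework of \citep{saig2023} treats uncertain costs
\citep{saig2024} and adaptive evaluation \citep{saig2026}, in both cases with known
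outcome distributions. \citet{frick} and \citet{liu} study how quickly moral hazard
disappears as monitoring data accumulate. The latter allow continuous effort, and
obtain rates in terms of Fisher information, including a lower bound by a
Cram\'er--Rao argument. In these works the map from effort to signals is known.
\citet{ramdas} constructs truthful statistical contracts under nuisance parameters,
in a model where the agent has private information but no hidden effort.

Several ingredients of our analysis are classical. All-or-nothing payments under
bounded liability go back to \citet{innes}, and evaluation against a benchmark to
\citet{holmstrom}. Signals correlated with the agent's type can eliminate his rents
when transfers are unrestricted \citep{cremer,riordan}, but generally not under
limited liability \citep{demougin}; our result quantifies this obstruction for a
continuum of types. That opacity can strengthen incentives is known in other models
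\citep{jehiel,ederer}. We use envelope arguments as in \citep{laffont,milgrom},
together with one-step estimators and local asymptotic normality \citep{vdv}.
The statistic in our lower bound is the efficient score of Neyman's $C(\alpha)$
test \citep{neyman}.

Besides \citep{saig2023}, the closest work is that of \citet{anan}, who also study
a power-law curve with a hidden asymptote. Their principal maximizes accuracy minus
payment, and has no pilot. They show that linear contracts are approximately
optimal for this objective, and compute optimal menus when validation is noiseless.
Under a budget, our results show that linear contracts can be wasteful by a factor
of order $\sqrt{\min\{m,k\}}$. We know of no earlier lower bound, or optimal
contract, for delegation from pilot data.

\section{Problem Setup}\label{sec:setup}

We use the binomial power-law model of \citep{saig2023}. A task is described by a
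parameter $\theta$ in a compact convex set $\Theta\subset\Reals^d$ with nonempty
interior. The agent knows $\theta$. He chooses a sample size $n\ge0$, real-valued
as in \citep{anan}, pays $n$, and obtains a classifier of accuracy
\[
 \alpha_\theta(n)=\max\{a-bn^{-\gamma},0\},\qquad \alpha_\theta(0)=0 .
\]
The free action $n=0$ stands for a classifier that always abstains. Here
$a\in(0,1)$, $b>0$ and $\gamma>0$ are $C^2$ functions on a neighborhood of
$\Theta$, with $\nabla a\ne0$. The principal observes the classifier only through
its validation score $J\sim\Bin(m,\alpha_\theta(n))$. The main examples are the
\emph{three-parameter model} $\theta=(a,b,\gamma)$, which is the family fitted in
\citep{saig2023}, and the \emph{hidden-asymptote model} $\theta=a$, in which $b$
and $\gamma$ are fixed.

\paragraph{The pilot.}
The principal does not know $\theta$. She has a pilot $Y=(Y_1,\dots,Y_k)$ of
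i.i.d.\ draws from a distribution $q_\theta$ on a fixed finite set, independent of
the validation set. We assume that $q_\theta$ is positive and $C^2$ in $\theta$,
that $\theta\mapsto q_\theta$ is injective, and that its Fisher information
$I(\theta)$ is nonsingular. Write
\[
 w=\nabla a^{\top}I^{-1}\nabla a,\qquad
 \sV^2=\frac{a(1-a)}m,\qquad \sP^2=\frac wk,\qquad \sigma^2=\sV^2+\sP^2 .
\]
For example, fix three small sizes $n_1<n_2<n_3$ at which all curves are positive.
One observation picks $i$ uniformly, trains on $n_i$ fresh samples, and records $i$
and whether one more fresh sample is classified correctly. This pilot uses $O(k)$
samples, and satisfies the assumptions in the three-parameter
model.\footnote{By Rolle's theorem, a nontrivial combination of
$1,n^{-\gamma},n^{-\gamma'}$ with $\gamma\neq\gamma'$, or of
$1,n^{-\gamma},n^{-\gamma}\log n$, has at most two positive zeros. This gives
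injectivity and nonsingularity.}

\subsection{Delegation as mechanism design}

A lower bound should cover more than fitting a curve and announcing a contract.
We therefore let the principal commit to any \emph{mechanism with budget $B$} of
the following form:
\begin{enumerate}
\item The agent sends a message $s$ from a finite set.
\item The principal sends a reply $R$ from a finite set, with a distribution
depending on $(s,Y)$.
\item The agent chooses $n$, and is paid $T=t(s,R,Y,J)\in[0,B]$.
\end{enumerate}
The agent chooses a pure strategy that maximizes $\E[T-n]$. Longer finite
conversations fit this form, with $s$ the agent's plan of answers and $R$ the
transcript before training. Randomized payments can be replaced by their
conditional expectations.

\paragraph{Posted and sealed contracts.}
A mechanism is \emph{posted} if there is no message and $T$ depends only on
$(R,J)$. The reply then announces a contract, which is the protocol of
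\citep{saig2023}. It is a \emph{posted threshold} if each announced contract pays
some bonus when $J\ge j_0$ and nothing otherwise; both the bonus and $j_0$ may
depend on $R$. A mechanism is \emph{sealed} if there is no reply. A strategy is
\emph{deterministic} if its sample size does not depend on $R$. This is the case
whenever the mechanism is sealed, and whenever it implements a target action, as
min-budget contracts do.

\subsection{The principal's objective}

The principal wants high expected accuracy. Given the agent's best response, let
$\ell=a-\alpha_\theta(n)$ be the excess error. We express its expectation as an
\emph{effective sample size}
\[
 N_\theta=\left(b/\E\,\ell\right)^{1/\gamma},
\]
the size that would give the same accuracy with certainty. A learner who spends the
budget on her own training set has $N_\theta=B$. All limits are taken as
$m,k,B\to\infty$ with the model fixed. The relative rates are arbitrary unless
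stated otherwise, and the mechanism may depend on $(m,k,B)$.

\section{Budget-Optimal Contracts from Pilot Data}\label{sec:main}

\subsection{The budget formula}

\paragraph{A Gaussian sketch.}
Suppose that the score is compared with a threshold, and that their difference has
Gaussian noise of variance $\sigma^2$. Let $\varphi$ and $\Phi$ be the standard
normal density and distribution function. An agent who stands $z$ standard
deviations above the threshold is willing to work if $B\Phi(z)\ge n$. He gains
nothing from working slightly less if $B\varphi(z)\ge n\,\eta_\theta(n)$, where
\[
 \eta_\theta(n)=\frac{\sigma n^\gamma}{b\gamma}
\]
is the noise $\sigma$ divided by $n\alpha_\theta'(n)$. Choosing the best $z$
suggests the following definition.

\begin{definition}[Overhead and benchmark]
For $\eta\ge\sqrt{2/\pi}$ let $z_\eta=0$. For $0<\eta<\sqrt{2/\pi}$ let $z_\eta>0$
solve $\varphi(z)/\Phi(z)=\eta$. The \emph{overhead} is
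\[
 \Psi(\eta)=\frac{\eta}{\varphi(z_\eta)}=
 \begin{cases}1/\Phi(z_\eta)&\eta<\sqrt{2/\pi},\\[2pt]
 \sqrt{2\pi}\,\eta&\eta\ge\sqrt{2/\pi}.\end{cases}
\]
Let $B^*_\theta(n)=n\Psi(\eta_\theta(n))$, and let $n^*_\theta(B)$ be its inverse.
\end{definition}

Up to constant factors,
\begin{equation}\label{eq:rate}
 n^*_\theta(B)\asymp
 \min\Big\{B,\ \big(B\sqrt{\min\{m,k\}}\big)^{1/(1+\gamma)}\Big\}.
\end{equation}
Which term is smaller is determined by
\[
 \xi=bB^{-\gamma}/\sigma ,
\]
the excess error that the budget could buy directly, measured in units of noise.
The rest of this section shows that $n^*_\theta(B)$ is the true limit of
delegation. Table~\ref{tab} summarizes our results in one regime.

\begin{table}[t]
\centering
\caption{Effective sample size that can be guaranteed, to leading order, in the
hidden-asymptote model with $m\gg k$ and $k^{1/(2\gamma)}\ll B\le\mathrm{poly}(k)$.
The constant $\Gamma\in(\sqrt e,2)$ depends only on $\gamma$. The linear contract
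ignores the pilot and is listed for comparison.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Mechanism & Effective sample size & Result\\
\midrule
Linear contract $Bj/m$ & $(b\gamma B)^{1/(1+\gamma)}$ & first-order condition\\
Posted threshold & $O\big((k/\log k)^{1/(2\gamma)}\big)$ & Theorem~\ref{thm:thr}\\
Best posted contract & $n^*_\theta(B/\Gamma)$ & Theorem~\ref{thm:posted}\\
Sealed threshold &
 $n^*_\theta(B)=\big(b\gamma B/(\sqrt{2\pi}\,\sigma)\big)^{1/(1+\gamma)}$
 & Theorem~\ref{thm:upper}\\
Any mechanism & at most $n^*_\theta(B)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower bound: All mechanisms and the statistical connection}

A principal who guesses $\theta$ correctly needs no pilot, so a lower bound cannot
hold at every single $\theta$. As in estimation theory, we show that it holds
somewhere in every neighborhood that is wide compared with $k^{-1/2}$.

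\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Theta'\subseteq\Theta$ be a closed ball of radius $\rho$, which may vary with
$(m,k,B)$, such that $\rho\sqrt k\to\infty$. For every mechanism with budget $B$
there is $\theta\in\Theta'$ at which every best response satisfies:
\begin{enumerate}
\item[(a)] $N_\theta\le(1+o(1))\,n^*_\theta(B)$, if the response is deterministic;
\item[(b)] $N_\theta\le(1+o(1))\,n^*_\theta(B)$, if $\xi\to0$ or $\xi\to\infty$
uniformly on $\Theta'$;
\item[(c)] $N_\theta\le(2+o(1))\,n^*_\theta(B)$ in all cases.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:lower}) lets the agent choose the task as well as the
action, subject to a small penalty for moving away from the center of $\Theta'$.
At his favorite task, two first-order conditions hold. The first says that payment
must be correlated with the validation score, or he would train less. The second
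says that his profit must be negatively correlated with the pilot's estimate of $a$.
Otherwise he would prefer a slightly easier task, on which the same accuracy costs
less. For a deterministic response, the two conditions force a large correlation
between a payment in $[0,B]$ and an asymptotically normal statistic, and this
bounds $B$ from below.

That statistic is the efficient score for testing effort when the task is a
nuisance parameter. Thus the Neyman--Pearson test, which describes optimal
contracts for a known curve, is replaced by Neyman's $C(\alpha)$ test when the
curve is estimated.

When the exponent is unknown, $\xi$ cannot stay of constant order throughout an
open set. This gives an unconditional statement (proof in
Appendix~\ref{app:lower}).

\begin{corollary}\label{cor}
In the three-parameter model, for every fixed nonempty open set
$\Theta'\subseteq\Theta$, every mechanism and every choice of best responses,
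$\inf_{\theta\in\Theta'}N_\theta/n^*_\theta(B)\le1+o(1)$.
\end{corollary}

\subsection{Upper bound: Sealed thresholds}

Let $\tilde\theta$ be a minimum-distance fit to the pilot, and let $\hat a$ be the
corresponding one-step estimate of the asymptote (Lemma~\ref{lem:est}).

\begin{definition}[Sealed threshold contract]\label{def:sealed}
Fix $\varepsilon\in(0,1/3)$. Let $\nu=\varepsilon\min_\Theta\sigma$,
$\sigma_+=\sqrt{\sigma^2+\nu^2}$ and $B'=(1-\varepsilon)B$. For each $\theta$, let
$n^\varepsilon$ and $z^\varepsilon$ be the values of $n^*_\theta$ and
$z_{\eta_\theta(n^*_\theta)}$ obtained with $(\sigma_+,B')$ in place of
$(\sigma,B)$. Define the margin
$M(\theta)=b(n^\varepsilon)^{-\gamma}+z^\varepsilon\sigma_+$. The principal reveals
nothing, and pays $B$ if
\[
 J/m\ \ge\ \hat a-M(\tilde\theta)+\nu G,
\]
and zero otherwise, where $G$ is an independent standard normal variable.
\end{definition}

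The term $\nu G$ smooths out the discreteness of the pilot. The contract needs no
secret to be kept, since the pilot can be run in public after delivery.

\begin{theorem}[Sealed thresholds attain the bound]\label{thm:upper}
Fix $\varepsilon\in(0,1/3)$. If $\min\{m,k,B\}$ is large enough, then for every
$\theta\in\Theta$, every best response to the sealed threshold contract satisfies
$n\ge(1-3\varepsilon)\,n^*_\theta(B)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. One contract serves all curves at once,
and the guarantee has no failure probability. The main difficulty is that when
$\xi$ is small, the agent's cost is negligible compared with $B$, so approximating
his utility does not locate his best response. We approximate its derivative, and
exclude large deviations by a concavity argument.

\paragraph{How much data does the principal need?}
Consider the hidden-asymptote model. By Theorems~\ref{thm:lower}
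and~\ref{thm:upper}, almost the entire budget can be turned into training samples
if $\min\{m,k\}\gg B^{2\gamma}$, and only a vanishing fraction if
$\min\{m,k\}\ll B^{2\gamma}$. A large validation set cannot make up for a small
pilot, nor the reverse. In particular, lossless delegation with $m+k=o(B)$ is
possible exactly when $\gamma<1/2$.

\section{The Cost of Posting}\label{sec:posted}

We now return to the protocol in which the fitted contract is announced. The
obstructions already appear in the hidden-asymptote model, which we assume
throughout this section. The lower bounds hold for every choice of best responses.

\subsection{Posted thresholds}

\begin{theorem}[Posted thresholds are fragile]\label{thm:thr}
Every posted threshold mechanism satisfies the following.
\begin{enumerate}
\item[(a)] If $\log(Bm)/m=o((\log k)/k)$, then for some $\theta$,
$\ \E\,\ell\ge(1-o(1))\sqrt{w(\log k)/k}$.
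\item[(b)] If $B=O(k^{1/(2\gamma)})$, then whatever the size of $m$,
$\ \inf_\theta N_\theta=o(k^{1/(2\gamma)})$.
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:thr}) quantifies the asymmetry observed empirically
in \citep{saig2023}. A threshold above the asymptote makes the agent quit, so the
principal must aim about $\sqrt{\log k}$ standard errors too low. The agent then
delivers little more than he is asked for.

For example, take $\gamma=1/2$, $m=k^2$ and $B=k^4$. By \eqref{eq:rate}, a sealed
threshold obtains $\Theta(k^3)$ samples. A posted threshold guarantees only
$O(k/\log k)$ effective samples, fewer than the pilot contains. Part (b) shows that
the failure is not limited to large validation sets. With $m=k$ and
$B=k^{1/(2\gamma)}$, a sealed threshold converts a constant fraction of the budget
into samples, and a posted one converts a vanishing fraction.

\subsection{Posted contracts of arbitrary shape}

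Smoothing the announced threshold removes most of this loss. Let
\[
 \beta=\frac{\gamma}{1+\gamma},\qquad
 \Gamma=(1+\beta)^{\frac{1+\beta}{2\beta}}\in(\sqrt e,2).
\]

\begin{theorem}[Exact price of posting]\label{thm:posted}
Suppose that $m/k\to\infty$ and $B^{2\gamma}/k\to\infty$.
\begin{enumerate}
\item[(a)] Every posted mechanism has
$\inf_\theta N_\theta/n^*_\theta(B/\Gamma)\le1+o(1)$.
\item[(b)] For every $\varepsilon\in(0,1)$ there is a posted mechanism with
$\inf_\theta N_\theta/n^*_\theta(B/\Gamma)\ge1-\varepsilon-o(1)$ under all best
responses.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:posted}. An announced contract has a total of $B$
units of incentive to distribute over the possible asymptotes, and H\"older's
inequality identifies the best distribution. The resulting contract is essentially
a probit curve centered at $\hat a$, with the estimation variance inflated by
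$1+\beta$. A small heavy-tailed component keeps the agent working when the pilot is
far off.

\section{Discussion}

Learning the curve from a pilot has an exact price: its Cram\'er--Rao variance is
added to that of validation. Threshold contracts remain asymptotically optimal,
provided that the agent acts before he sees the threshold.

Our results are asymptotic and rest on modeling assumptions. The power law is
correctly specified, accuracy is determined by the sample size, and the agent is
risk neutral. The pilot repeats a fixed experiment, whereas the experiments of
\citep{saig2023} let its training sizes grow with $k$. The lower bound does not
cover a principal who inspects the classifier or its training data, or who scores
pilot models on the same validation set. Within the model, one constant remains
open. If $\xi$ is of constant order and the principal induces a random sample size
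by partially disclosing the pilot, Theorem~\ref{thm:lower} limits her gain to a
factor of $2$, and we have not determined the exact gain.

\appendix

\section{Budget-optimal contracts from pilot data -- deferred proofs}

\paragraph{Notation.}
The letters $c,C$ denote positive constants that may change from line to line.
They and all $O(\cdot)$ terms depend only on the model and on $\varepsilon$.
By compactness, $\sigma\asymp(1/m+1/k)^{1/2}$ uniformly on $\Theta$. We write $G$
for a standard normal variable, $\Rightarrow$ for convergence in distribution, and
\[
 \Lambda(n)=\frac{n^{1+\gamma}}{b\gamma},\qquad
 \chi(z)=\E(G+z)^+=\varphi(z)+z\Phi(z).
\]
Where accuracy is positive, $\Lambda=1/\alpha_\theta'$ is its marginal cost.
For $J\sim\Bin(m,\alpha)$ with $0<\alpha<1$, let $J'\sim\Bin(m-1,\alpha)$, and let
$J^\circ$ be $J'$ plus an independent uniform variable on $[0,1]$. Differentiating
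the binomial probabilities gives
\begin{equation}\label{eq:deriv}
 \frac{d}{d\alpha}\E\, g(\tfrac Jm)
 =\E\Big[g(\tfrac Jm)\frac{J-m\alpha}{\alpha(1-\alpha)}\Big]
 =m\,\E\big[g(\tfrac{J'+1}m)-g(\tfrac{J'}m)\big]
 =\E\, g'(\tfrac{J^\circ}m),
\end{equation}
where the last equality requires $g\in C^1$. Note that
$\E(J^\circ/m-\alpha)^2=O(1/m)$.

\subsection{Preliminaries}

Given the agent's message and the reply $R$, let $P_R(\alpha)$ be his expected
payment for delivering accuracy $\alpha$. It is a polynomial in $\alpha$.

\begin{lemma}[Best responses]\label{lem:br}
Best responses exist, and the agent's optimal utility $U(\theta)\in[0,B]$ is
continuous. Under any best response, almost surely $n\le\E[T\mid R]\le B$, and
either $n=0$, or $\alpha=\alpha_\theta(n)>0$ and $P_R'(\alpha)=\Lambda(n)\ge c$.
\end{lemma}
\begin{proof}
After every reply, $n=0$ gives nonnegative utility. So we may restrict to $n\le B$,
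and the agent maximizes a jointly continuous function over a compact set. This
proves existence, continuity and the bound on $n$. An action $n>0$ with zero
accuracy is strictly worse than $n=0$. The remaining actions form the open interval
$n>(b/a)^{1/\gamma}$, on which the first-order condition is
$P_R'(\alpha)\alpha_\theta'(n)=1$.
\end{proof}

\begin{lemma}[The overhead]\label{lem:psi}
We have $\Psi(\eta)=\max_{z\ge0}(\eta+z)/\chi(z)$, attained at $z_\eta$. The
function $\Psi$ is continuous and increasing, $\Psi(0+)=1$, and
\[
 \Psi(\eta)\Phi(z_\eta)\ge1,\qquad
 \max\{1,\sqrt{2\pi}\eta\}\le\Psi(\eta)\le\max\{2,\sqrt{2\pi}\eta\}.
\]
For $r\ge1$ we have $\Psi(r\eta)\le r\Psi(\eta)$ and
$n^*_\theta(rB)\le r\,n^*_\theta(B)$.
\end{lemma}
\begin{proof}
Since $\chi'=\Phi$, the derivative of $(\eta+z)/\chi(z)$ has the sign of
$\varphi(z)-\eta\Phi(z)$. On $[0,\infty)$ the ratio $\varphi/\Phi$ decreases from
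$\sqrt{2/\pi}$ to $0$. So the maximum is at $z_\eta$, and substitution gives
$\Psi(\eta)$. The properties of $\Psi$ follow from this formula and the definition.
Monotonicity of $\Psi$ gives $B_\theta^*(rn)\ge rB_\theta^*(n)$, which is the last
claim.
\end{proof}

Reaching excess error $\sigma x$ costs a fraction $\cost(x)=(\xi/x)^{1/\gamma}$ of
the budget. Let $x^*=b(n^*_\theta)^{-\gamma}/\sigma$ and
$z^*=z_{\eta_\theta(n_\theta^*)}$.

\begin{lemma}[Global incentives in the Gaussian model]\label{lem:gauss}
The pair $(x^*,z^*)$ is a continuous function of $(\xi,\gamma)$. Locally uniformly
in $\gamma$, it tends to $(0,0)$ as $\xi\to0$, and $(x^*+z^*)/\xi\to1$ as
$\xi\to\infty$. Moreover $\cost(x^*)\le\Phi(z^*)$, and
\begin{equation}\label{eq:gaussIC}
 \Phi(z^*)-\Phi(x^*+z^*-x)\ \ge\ \cost(x^*)-\cost(x)\qquad\text{for all }x\ge x^*.
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta=\eta_\theta(n_\theta^*)=1/(\gamma x^*)$. By definition
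$\cost(x^*)=1/\Psi(\eta)$, so $x^*$ solves $x\,\Psi(1/(\gamma x))^{-\gamma}=\xi$.
The left side is jointly continuous and strictly increasing in $x$. It tends to $0$
as $x\to0$, and is asymptotic to $x$ as $x\to\infty$. Also $z^*=0$ for small $x^*$,
and $\varphi(z^*)=\eta/\Psi(\eta)$ gives $z^*=O(\sqrt{\log x^*})$ for large $x^*$.
This proves the claims on continuity and limits.

Let $g(x)=\Phi(x^*+z^*-x)-\cost(x)$. Lemma~\ref{lem:psi} gives $g(x^*)\ge0$. Since
$-\cost'(x^*)=\eta/\Psi(\eta)=\varphi(z^*)$, we have
$-\cost'(x)=\varphi(z^*)(x^*/x)^{1+1/\gamma}$. Hence $-g'(x)$ has the sign of
\[
 \log\varphi(x^*+z^*-x)-\log\varphi(z^*)+(1+1/\gamma)\log(x/x^*).
\]
This function is concave, vanishes at $x^*$ with positive derivative, and tends to
$-\infty$. So on $[x^*,\infty)$ the function $g$ first decreases, and then
increases to its limit $0\le g(x^*)$. This is \eqref{eq:gaussIC}.
\end{proof}

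Let $\psi_\theta(y)=\nabla a^\top I^{-1}\nabla\log q_\theta(y)$. It is bounded, and
has mean $0$ and variance $w$ under $q_\theta$. Thus
\[
 Z=\frac1{\sqrt{kw}}\sum_{i=1}^k\psi_\theta(Y_i)
\]
has mean $0$ and variance $1$, and $Z\Rightarrow G$ along any sequence of
parameters.

\begin{lemma}[Fitting the curve]\label{lem:est}
Let $\hat q$ be the empirical distribution of the pilot, let $\tilde\theta$
minimize $\|\hat q-q_{\theta'}\|$ over $\theta'\in\Theta$, and let
$\hat a=a(\tilde\theta)+\langle\psi_{\tilde\theta},\hat q-q_{\tilde\theta}\rangle$.
Uniformly in $\theta$, $\hat a$ is bounded,
$\E\|\tilde\theta-\theta\|^2+\E(\hat a-a)^2=O(1/k)$, and
$\hat a-a=\sP Z+O_P(1/k)$.
\end{lemma}
\begin{proof}
Let $\delta=\|\hat q-q_\theta\|$, so that $\delta\le2$ and $\E\delta^2\le1/k$. The
map $\theta\mapsto q_\theta$ is an injective immersion on a compact convex set,
hence bi-Lipschitz. Therefore $\|\tilde\theta-\theta\|=O(\delta)$ and
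$\psi_{\tilde\theta}=\psi_\theta+O(\delta)$. Since
$\sum_y\psi_\theta(y)\nabla q_\theta(y)=\nabla a$, Taylor's theorem gives
$\langle\psi_\theta,q_{\tilde\theta}-q_\theta\rangle=a(\tilde\theta)-a+O(\delta^2)$.
It follows that
$\hat a-a=\langle\psi_\theta,\hat q-q_\theta\rangle+O(\delta^2)=\sP Z+O(\delta^2)$.
In particular $\hat a-a=O(\delta)$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Choosing the task.}
Let $\theta_0$ be the center of $\Theta'$, and let $\theta$ maximize
$U(\theta')-2B\|\theta'-\theta_0\|^2/\rho^2$ over $\theta'\in\Theta'$. This function
is nonnegative at the center and negative on the boundary, so $\theta$ is interior.
Fix any best response at $\theta$, and let $u(\theta')$ be the utility of this fixed
strategy on task $\theta'$. By Lemma~\ref{lem:br}, each sample size it uses is zero
or has positive accuracy, so $u$ is differentiable at $\theta$. As $u\le U$ with
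equality at $\theta$, the point $\theta$ also maximizes $u$ minus the penalty. Hence
\begin{equation}\label{eq:stationary}
 \|\nabla u(\theta)\|\le4B/\rho .
\end{equation}
All expectations below refer to this task and this strategy. Write $N=N_\theta$,
$\eta=\eta_\theta(N)$, $\alpha=\alpha_\theta(n)$ and $\lambda=\E\Lambda(n)$. We may
assume $N\ge n_\theta^*(B)$, since otherwise there is nothing to prove. Then
$N\to\infty$ and $\E\ell\to0$. By Lemma~\ref{lem:psi}, it suffices to bound
$N\Psi(\eta)$ by $(1+o(1))B$ in (a) and (b), and by $(2+o(1))B$ in (c).

\textbf{Accuracy requires effort.}
When $n=0$, the excess error takes its largest value $a$. So $\Prob[n=0]\to0$ and
$\E[n^{-\gamma}\mid n>0]\le N^{-\gamma}$. By Jensen's inequality,
$\E[n^p\mid n>0]\ge N^p$ for all $p>0$. With Lemma~\ref{lem:br} this yields
\begin{equation}\label{eq:jensen}
 B\ge\E T\ge\E n\ge(1-o(1))N,\qquad \sigma\lambda\ge(1-o(1))N\eta .
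\end{equation}
In particular $\lambda\to\infty$. For every $\delta>0$ there is $C_\delta$ with
$n(1+|\log n|)\le\delta\Lambda(n)+C_\delta$, where the left side is read as $0$ at
$n=0$. Therefore
\begin{equation}\label{eq:small}
 \E[n(1+|\log n|)]=o(\lambda).
\end{equation}

\textbf{The condition on effort.}
Let $X=(J-m\alpha)/\sqrt{m\alpha(1-\alpha)}$ if $n>0$, and $X=0$ otherwise. By
\eqref{eq:deriv} and Lemma~\ref{lem:br},
$\E[TX\mid R]=\sqrt{\alpha(1-\alpha)/m}\;\Lambda(n)$. We have
$\sqrt{\alpha(1-\alpha)}=\sqrt{a(1-a)}+O(\ell)$ and $\ell\Lambda(n)=n/\gamma$. So by
\eqref{eq:small},
\begin{equation}\label{eq:X}
 \E[TX]=(1+o(1))\,\sV\lambda .
\end{equation}

\textbf{The condition on the task.}
The task affects $u$ through the law of $Y$ and through the accuracy. With
$S=\sum_i\nabla\log q_\theta(Y_i)$, and using $P_R'=\Lambda$ again,
\[
 \nabla u(\theta)=\E[(T-n)S]+\E[\Lambda(n)\nabla_\theta\alpha_\theta(n)] .
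\]
For $n>0$ we have
$\nabla_\theta\alpha_\theta(n)=\nabla a-n^{-\gamma}\nabla b+bn^{-\gamma}(\log n)\nabla\gamma$.
By \eqref{eq:small}, the second term is $\lambda\nabla a+o(\lambda)$. Multiply by
$\nabla a^\top I^{-1}/\sqrt{kw}$, and use \eqref{eq:stationary} and
$\rho\sqrt k\to\infty$, to obtain
\begin{equation}\label{eq:Z}
 \E[(T-n)Z]=-(1+o(1))\,\sP\lambda+o(B).
\end{equation}
Let $W=(\sV X-\sP Z)/\sigma$. Equations \eqref{eq:X} and \eqref{eq:Z} combine to
\begin{equation}\label{eq:key}
 (1+o(1))\,\sigma\lambda=\E[TW]+\frac{\sP}{\sigma}\E[nZ]+o(B).
\end{equation}

\textbf{Normal approximation.}
The event $\alpha\ge a/2$ is determined by $R$, and its probability tends to $1$.
On this event, conditionally on $(Y,R)$, the variable $X$ is a standardized binomial
with success probability bounded away from $0$ and $1$. Its conditional
characteristic function therefore converges to that of $G$, uniformly in $(Y,R)$.
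Hence $(X,Z)$ converges to a pair of independent standard normals, and
$W\Rightarrow G$. The second moments are bounded, so $W$ and $Z$ also converge in
Wasserstein-1 distance. Consequently $\E Z^+\to\varphi(0)$, and uniformly in $z$,
\begin{equation}\label{eq:np}
 \E[T(W+z)]\le B\,\E(W+z)^+\le B(\chi(z)+o(1)).
\end{equation}

\textbf{Part (a).}
Here $n$ is constant, so $\E[nZ]=0$. Take $z=z_\eta$. Equations \eqref{eq:jensen},
\eqref{eq:key} and \eqref{eq:np} give $(1-o(1))N(\eta+z)\le B(\chi(z)+o(1))$.
Dividing by $\chi(z)\ge\varphi(0)$ gives $N\Psi(\eta)\le(1+o(1))B$.

\textbf{Part (c).}
Since $0\le n\le B$, we have $\E[nZ]\le B(\varphi(0)+o(1))$. By \eqref{eq:key} and
\eqref{eq:np} with $z=0$,
\begin{equation}\label{eq:two}
 \sqrt{2\pi}\,\sigma\lambda\le(2+o(1))B .
\end{equation}
By \eqref{eq:jensen},
$N\Psi(\eta)\le\max\{2N,\sqrt{2\pi}N\eta\}\le(2+o(1))B$.

\textbf{Part (b).}
If $\xi\to\infty$, then $N\le(1+o(1))B$ implies $\eta=O(1/\xi)\to0$, so
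$\Psi(\eta)\to1$ and the claim follows. If $\xi\to0$, then by \eqref{eq:two},
\[
 \E(n/B)^{1+\gamma}=\gamma\xi\,\sigma\lambda/B\to0 .
\]
As $n/B\le1$, this gives $\E n^2=o(B^2)$. Thus $N=o(B)$, and $\E[nZ]=o(B)$ by
Cauchy--Schwarz. Now \eqref{eq:key} and \eqref{eq:np} give \eqref{eq:two} with $1$
in place of $2$, so $\max\{2N,\sqrt{2\pi}N\eta\}\le(1+o(1))B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose fixed balls $\Theta_1,\Theta_2\subseteq\Theta'$ and numbers
$\gamma_1<\gamma_2$ with $\gamma\le\gamma_1$ on $\Theta_1$ and $\gamma\ge\gamma_2$
on $\Theta_2$. Along the indices with
$(1/m+1/k)^{1/2}\le B^{-(\gamma_1+\gamma_2)/2}$, we have $\xi\to\infty$ uniformly
on $\Theta_1$. Along the others, $\xi\to0$ uniformly on $\Theta_2$. Apply
Theorem~\ref{thm:lower}(b) to each subsequence.
\end{proof}

\subsection{The upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
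Since $\sigma_+\le(1+\varepsilon)\sigma$, Lemma~\ref{lem:psi} gives
$B^*_\theta(n^\varepsilon)\ge\frac{1-\varepsilon}{1+\varepsilon}B$, and hence
$n^\varepsilon\ge\frac{1-\varepsilon}{1+\varepsilon}n_\theta^*(B)$. As
$(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$, it suffices to show that
every best response has $n\ge(1-\varepsilon)n^\varepsilon$.

In this proof, $\xi$, $x^*$, $z^*$ and $\cost$ are computed with $(\sigma_+,B')$ in
place of $(\sigma,B)$. Thus $M(\theta)=\sigma_+(x^*+z^*)$. Suppose the claim fails
along a sequence of $(m,k,B,\theta)$. Pass to a subsequence on which $\theta$
converges, $\xi$ converges in $[0,\infty]$, and $\nu/\sigma_+\to\nu_0$. Note that
$\nu_0\in(0,1)$.

Let a tilde denote evaluation at $\tilde\theta$. The map
$\theta\mapsto b(B')^{-\gamma}$ has Lipschitz constant
$O(B^{-\min\gamma}\log B)=o(1)$, and
$\|\tilde\theta-\theta\|=O_P(k^{-1/2})=O_P(\sigma_+)$. Also
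$\tilde\sigma_+/\sigma_+\to1$ in probability. Therefore
\begin{equation}\label{eq:xi}
 \tilde\xi=(1+o_P(1))\,\xi+o_P(1).
\end{equation}

\textbf{Case 1: $\xi$ has a finite limit.}
By \eqref{eq:xi} and Lemma~\ref{lem:gauss}, $x^*$ and $z^*$ converge, and
$M(\tilde\theta)/\sigma_+=x^*+z^*+o_P(1)$. Let $p(x)$ be the probability of being
paid at accuracy $a-\sigma_+x$. By \eqref{eq:deriv},
\[
 p(x)=\E\,\Phi\Big(\frac{J/m-\hat a+M(\tilde\theta)}{\nu}\Big),\qquad
 -p'(x)=\frac{\sigma_+}{\nu}\,
 \E\,\varphi\Big(\frac{J^\circ/m-\hat a+M(\tilde\theta)}{\nu}\Big)>0 .
\]
Along any bounded sequence of points $x\ge0$, Lemma~\ref{lem:est} and the central
limit theorem give
\[
 \frac{J^\circ/m-\hat a+M(\tilde\theta)}{\sigma_+}-(x^*+z^*-x)
 \ \Rightarrow\ \sqrt{1-\nu_0^2}\;G .
\]
The density $\varphi$ is bounded and continuous, and normal variances add under
convolution. Hence $-p'(x)/\varphi(x^*+z^*-x)\to1$, uniformly for $x$ in bounded
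subsets of $[0,\infty)$.

Choose a constant $L>\sup x^*$ so large that, along the whole sequence,
\[
 (1-\varepsilon/2)\big[\Phi(z^*)-\Phi(x^*+z^*-L)\big]>(1-\varepsilon)\Phi(z^*).
\]
Integrating the approximation of $p'$ and applying \eqref{eq:gaussIC}, we get,
eventually and for all $x\in(x^*,L]$,
\[
 p(x^*)-p(x)\ \ge\ (1-\varepsilon/2)\big[\Phi(z^*)-\Phi(x^*+z^*-x)\big]
 \ >\ (1-\varepsilon)\big[\cost(x^*)-\cost(x)\big].
\]
The agent's utility at $x$ is $B[p(x)-(1-\varepsilon)\cost(x)]$, so he strictly
prefers $x^*$ to all these points. Any action with $x>L$, including $n=0$, has
utility at most $Bp(L)$. It is also strictly worse than $x^*$, because
\[
 p(x^*)-p(L)>(1-\varepsilon)\Phi(z^*)\ge(1-\varepsilon)\cost(x^*).
\]
So every best response has $n\ge n^\varepsilon$, a contradiction.

\textbf{Case 2: $\xi\to\infty$.}
Let $\ell'=b(B')^{-\gamma}$, so that $\sigma_+=o(\ell')$. By \eqref{eq:xi} and
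Lemma~\ref{lem:gauss}, $M(\tilde\theta)=(1+o_P(1))\ell'$. The threshold is thus
$a-(1+o_P(1))\ell'$, while $J/m=\alpha_\theta(n)+o_P(\ell')$. For fixed $r>0$, the
action $n=rB'$ has excess error $r^{-\gamma}\ell'$. It is paid with probability
tending to $1$ if $r>1$, and to $0$ if $r<1$. So the action $(1-\varepsilon/2)B$
has utility $(\varepsilon/2-o(1))B$. By monotonicity of the payment probability,
all actions $n\le(1-\varepsilon)B'$ have utility at most $o(B)$. Every best
response therefore exceeds $(1-\varepsilon)B'\ge(1-\varepsilon)n^\varepsilon$,
again a contradiction.
\end{proof}

\section{The cost of posting -- deferred proofs}

In this appendix $\theta=a$, and $a_0$ is a fixed interior point of $\Theta$. In a
posted mechanism, neither the polynomial $P_R$ nor the law of $R$ given $Y$ depends
on $a$.

\subsection{Posted thresholds}\label{app:thr}

\begin{lemma}[Two nearby asymptotes]\label{lem:twopoint}
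Fix $\omega\in(0,1)$, and let $a_1=a_0+\omega\sqrt{w(a_0)(\log k)/k}$. If events
$A$ determined by $(Y,R)$ satisfy $\Prob_{a_0}[A]=O(\sqrt{(\log k)/k})$, then
$\Prob_{a_1}[A]\to0$.
\end{lemma}
\begin{proof}
Here $w=1/I$. By Taylor expansion, under $a_1$ the log-likelihood ratio of $a_1$ to
$a_0$ has mean $(\omega^2/2+o(1))\log k$ and variance $O(\log k)$. By Chebyshev's
inequality, it exceeds $(\omega/2)\log k$ with probability $o(1)$. Hence
$\Prob_{a_1}[A]\le o(1)+k^{\omega/2}\Prob_{a_0}[A]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
A constant contract gives the same incentives as a zero bonus, so we may assume
$j_0\in\{1,\dots,m\}$. Let $\tau=j_0/m$. By Lemma~\ref{lem:br} and
\eqref{eq:deriv}, whenever $n>0$ the chosen accuracy $\alpha$ satisfies
\begin{equation}\label{eq:thrfoc}
 c\le\Lambda(n)\le Bm\,\Prob[J'=j_0-1].
\end{equation}
The distance between $j_0-1$ and $\E J'$ is at least $m|\tau-\alpha|-1$.

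\textbf{Part (a).}
By \eqref{eq:thrfoc} and Hoeffding's inequality, $n>0$ implies
\[
 |\tau-\alpha|\le\Delta:=\frac1m+\sqrt{\frac{\log(Bm/c)}{2m}}
 =o\Big(\sqrt{\tfrac{\log k}k}\Big).
\]
Suppose that along a subsequence $\E\ell\le\omega'\sqrt{w(\log k)/k}$ for all $a$,
where $\omega'<1$. Fix $\omega\in(\omega',1)$. At $a_0$, the event
$\tau>a_0+\Delta$ forces $n=0$ and $\ell=a_0$, so it has probability
$O(\sqrt{(\log k)/k})$. By Lemma~\ref{lem:twopoint}, at $a_1$ we have
$\tau\le a_0+\Delta$, and hence $\alpha\le a_0+2\Delta$, with probability tending
to $1$. So $\E_{a_1}\ell\ge(\omega-o(1))\sqrt{w(a_1)(\log k)/k}$, a contradiction.

\textbf{Part (b).}
Suppose that along a subsequence $\E\ell=O(k^{-1/2})$ uniformly in $a$, and take
$\omega=1/2$. At $a_1$, with probability at least $1/2$ we have
$\ell\le2\E\ell$. On this event $n\ge ck^{1/(2\gamma)}$, and so
$\Lambda(n)\ge cB\sqrt k$. We compare this with two bounds on the probability in
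\eqref{eq:thrfoc}. First, it is $O(m^{-1/2})$, because $\alpha$ is close to $a_0$.
This shows that $m\ge ck$. Second, the binomial distribution is unimodal, with a
mode within $1$ of its mean, so the probability is at most $2/(m|\tau-\alpha|)$.
This shows that $|\tau-\alpha|=O(k^{-1/2})$. Hence
\begin{equation}\label{eq:high}
 \Prob_{a_1}\big[\tau\ge a_1-C/\sqrt k\big]\ge1/2 .
\end{equation}
Now suppose that at $a_0$ the agent chooses $n>0$ although $\tau>a_0$. By
Lemma~\ref{lem:br} and Hoeffding's inequality,
$(b/\ell)^{1/\gamma}=n\le B\exp(-2m(\tau-a_0+\ell)^2)$. Therefore
\[
 e^{2m(\tau-a_0)^2}\le B(\ell/b)^{1/\gamma}e^{-2m\ell^2}
 =O(Bm^{-1/(2\gamma)})=O(1),
\]
which means that $\tau\le a_0+C/\sqrt k$. Thus the event $\tau>a_0+C/\sqrt k$
forces $n=0$, and has probability $O(k^{-1/2})$ at $a_0$. By
Lemma~\ref{lem:twopoint}, its probability at $a_1$ tends to $0$. This contradicts
\eqref{eq:high}, as $\sqrt k(a_1-a_0)\to\infty$.
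\end{proof}

\subsection{Posted contracts of arbitrary shape}\label{app:posted}

Under the assumptions of Theorem~\ref{thm:posted}, $\sigma/\sP\to1$ and $\xi\to0$.
An action with positive accuracy has $\ell=K\Lambda(n)^{-\beta}$, where
$K=b(b\gamma)^{-\beta}$. Let
\[
 \kappa=\frac1{1+\beta},\qquad \ell_0=K\Big(\frac\sigma B\Big)^\beta,\qquad
 A_\beta=\Big(\int\varphi^\kappa\Big)^{1/\kappa}
 =(2\pi)^{\beta/2}(1+\beta)^{(1+\beta)/2}.
\]
Eventually $n^*_\theta(B/\Gamma)$ lies on the linear branch of $\Psi$, so its
marginal cost is $B/(\sqrt{2\pi}\,\Gamma\sigma)$ and its excess error is
$A_\beta\ell_0$. It therefore suffices to compare $\E\ell/\ell_0$ with $A_\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:posted}(a)]
Evaluate $\sigma$ and $\ell_0$ at $a_0$. Fix $L>1$, and let $a_u=a_0+\sigma u$ for
$|u|\le L$. On this interval, $\ell_0$ varies only by a factor $1+o(1)$. All
integrals in $u$ are over $[-L,L]$.

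For a fixed reply $R$, the agent's value
$U_R(a)=\max_n\{P_R(\alpha_a(n))-n\}$ is Lipschitz in $a$ and lies in $[0,B]$. The
utility of any fixed best response touches $U_R$ from below. So by
Lemma~\ref{lem:br}, $U_R'(a)=\Lambda(n)$ at every interior point of
differentiability, including those where $n=0$. Let $f(u)=\sigma\Lambda(n)/B$,
where $n$ is the response at $a_u$. Then $f\ge0$ and
\[
 \int f(u)\,du\le1 .
\]
The excess error is $\ell_0f^{-\beta}$ where $f>0$, and $a_u$ where $f=0$.

Let $\mathcal L_u$ be the likelihood ratio of the pilot under $a_u$ to that under
$a_0$. By Taylor expansion and the law of large numbers,
$\log\mathcal L_u=uZ-u^2/2+o_P(1)$ under $a_0$, uniformly in $|u|\le L$. Changing
measure,
\[
 \int\frac{\E_{a_u}\ell}{\ell_0}\,du=\E_{a_0}V,\qquad
 V=\int\mathcal L_u\,\frac{\ell(a_u,R)}{\ell_0}\,du .
\]
If the set $\{f=0\}$ has measure at least $\sqrt{\ell_0}$, then
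$V\ge c\,\ell_0^{-1/2}\min_u\mathcal L_u$. Otherwise, since $\beta\kappa=1-\kappa$,
H\"older's inequality gives
\[
 \int\mathcal L_u^\kappa\,du-\sqrt{\ell_0}\,\max_u\mathcal L_u^\kappa
 \le\int_{f>0}(\mathcal L_uf^{-\beta})^\kappa f^{1-\kappa}\,du\le V^\kappa .
\]
As $\ell_0\to0$, the smaller of these two lower bounds on $V$ converges in
distribution to $(\int e^{\kappa(uG-u^2/2)}du)^{1/\kappa}$. By Fatou's lemma,
\[
 \liminf\E_{a_0}V\ \ge\
 \int_\Reals\Big(\int_{-L}^L\varphi(g-u)^\kappa du\Big)^{1/\kappa}dg
 \ \ge\ 2(L-\sqrt L)\Big(\int_{-\sqrt L}^{\sqrt L}\varphi^\kappa\Big)^{1/\kappa}.
\]
Dividing by $2L$ and letting $L\to\infty$ gives
$\liminf\sup_a\E\ell/\ell_0\ge A_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posted}(b)]
Let $h_0=\varphi^\kappa/\int\varphi^\kappa$, which is the normal density with
variance $1+\beta$, and let $h_1(u)=\frac1{2\gamma}(1+|u|)^{-1/\beta}$. Let $H$ be
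the distribution function with density $h=(1-\varepsilon)h_0+\varepsilon h_1$. With
$\tilde\sigma=\sigma(\tilde\theta)$, the principal announces
\[
 t(j)=B\,H\Big(\frac{j/m-\hat a}{\tilde\sigma}\Big).
\]
Consider any sequence of tasks $a$, and condition on the pilot. Put
$u=(a-\hat a)/\sigma$, $D=1+|u|$ and $r=\sigma/\tilde\sigma$. By
Lemma~\ref{lem:est}, $u\Rightarrow G$, $\E D^2=O(1)$ and $D=O(1/\sigma)$. Also
$c\le r\le C$, and $r\to1$ in probability. Let $Bp(x)$ be the expected payment at
excess error $\sigma x$, for $0<x\le a/\sigma$. By \eqref{eq:deriv},
\[
 -p'(x)=r\,\E_\zeta\,h\big(r(u-x+\zeta)\big),
\]
where $\zeta=(J^\circ/m-\alpha)/\sigma$ satisfies $\E\zeta^2=O(k/m)\to0$ uniformly
in $x$. Since $h\ge\varepsilon h_1$, we get $-p'(x)\ge c(D+x)^{-1/\beta}$.

Let $x_1=\min\{D,a/\sigma\}$, so that $x_1\ge cD$. Moving from any action with
$x\ge x_1$, including $n=0$, to $x_1/2$ raises the expected payment by at least
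$cBD^{1-1/\beta}=cBD^{-1/\gamma}$. It costs at most
$B\,\cost(x_1/2)=O(B\xi^{1/\gamma}D^{-1/\gamma})$. As $\xi\to0$, eventually every
best response has $n>0$ and $x<D$, whatever the pilot. The first-order condition
reads $\Lambda(n)=-Bp'(x)/\sigma$, and so
\[
 \ell/\ell_0=(-p'(x))^{-\beta}=O(D).
\]
Since $\ell_0/\sigma=O(\xi^{1/(1+\gamma)})\to0$, it follows that $x=\ell/\sigma\to0$
in probability. The density $h$ is positive and Lipschitz, so
$\ell/\ell_0\Rightarrow h(G)^{-\beta}$. The bound $\E D^2=O(1)$ gives uniform
integrability, and therefore
\[
 \frac{\E\ell}{\ell_0}\to\int\varphi\,h^{-\beta}
 \le(1-\varepsilon)^{-\beta}\int\varphi\,h_0^{-\beta}
 =(1-\varepsilon)^{-\beta}A_\beta .
\]
Thus $\liminf N_\theta/n^*_\theta(B/\Gamma)\ge(1-\varepsilon)^{\beta/\gamma}
\ge1-\varepsilon$ along every sequence of tasks and best responses.
\end{proof}

\end{document}
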